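# Tight Bounds for Frank–Wolfe via JAGUAR in High Dimension: One Point Feedback Costs $d^3/\varepsilon^5$ under Non-increasing Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far tuning can improve the zero-order Frank–Wolfe method with the JAGUAR gradient approximation. The objective is convex and $L$-smooth, and the feasible set in $\mathbb R^d$ has diameter $D$. In the stochastic case we allow any predetermined step sizes, any predetermined positive non-increasing momentum weights and any fixed smoothing parameter. Suppose that $d\ge LD^2/\varepsilon$ and that $\varepsilon$ is small relative to $LD^2$ and to the noise. Then the best such tuning brings the expected error of the last iterate to $\varepsilon$ in $\Theta(d\sigma_\nabla^2LD^4/\varepsilon^3)$ iterations with two point feedback and $\Theta(d^3\sigma_f^2L^3D^6/\varepsilon^5)$ iterations with one point feedback. Here $\sigma_\nabla^2$ and $\sigma_f^2$ bound the variances of gradients and values. The previous guarantees had orders $d^3/\varepsilon^3$ and $d^{9/2}/\varepsilon^6$. For the non-stochastic method, with a linear oracle that returns vertices by a fixed rule, we show that the known bound $\mathcal O(dLD^2/\varepsilon)$ cannot be improved by any step-size rule.

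**Keywords** Zero-order methods · Frank–Wolfe algorithms · Lower bounds · One point feedback · Momentum

## 1 Introduction

JAGUAR [1, 2] keeps a table of $d$ finite differences and refreshes one random entry per iteration. A Frank–Wolfe (FW) step then needs only two function values. In the stochastic case the table is combined with a SEGA correction [4] and with momentum [3]. The guarantees in [1, 2] are proved for particular parameters, so they do not tell us which of their powers of $d$ and $1/\varepsilon$ belong to the method.

We prove lower bounds for all three versions of the method and match them. In the stochastic rows below, only the noise term of the earlier bound is shown.

| Feedback | Iterations in [1] | Optimal order for the method |
|---|---|---|
| non-stochastic | $dLD^2/\varepsilon$ | $dLD^2/\varepsilon$ |
| two point | $d^3\sigma_\nabla^3D^3/\varepsilon^3$ | $d\sigma_\nabla^2LD^4/\varepsilon^3$ |
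| one point | $d^{9/2}\sigma_f^3L^3D^6/\varepsilon^6$ | $d^3\sigma_f^2L^3D^6/\varepsilon^5$ |

All rows concern the last iterate, small $\varepsilon$ and an initial gap of at most $LD^2$. The first row holds for $d\ge2$ and every step-size rule, when the linear oracle returns vertices by a fixed rule. The other rows hold for $d\ge LD^2/\varepsilon$, predetermined parameters, non-increasing momentum and fixed smoothing. They hold both with and without the SEGA correction, so this correction does not affect the worst-case order.

The main result is the stochastic lower bound. A rare large error in one table entry attracts the method to a wrong vertex. The method keeps moving there until the accumulated gradient cancels the error. Smaller steps make each such excursion cheaper, but the last iterate then retains proportionally more excursions. A smaller momentum weight scales down the error and the cancelling gradient alike. Thus neither parameter removes the loss.

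## 2 Related work

**Upper bounds.** Mokhtari, Hassani and Karbasi [3] proved the rate $N^{-1/3}$ for first-order FW with momentum. The order $d/\varepsilon^3$ is known for zero-order FW with random directions [5, 6]. Different projection-free methods, based on sliding or recursive variance reduction, reach $\varepsilon^{-2}$ with stochastic gradients or two point feedback [6, 7, 8]. With one point feedback, $\mathrm{poly}(d)/\varepsilon^2$ values suffice up to logarithms, under sub-Gaussian noise, for methods outside the FW family [9]. Our lower bounds therefore concern FW via JAGUAR, not the optimization problem. They show that, in high dimension, no tuning in our class closes the gap to the faster methods.

**Lower bounds.** Zigzagging of FW with line search goes back to Canon and Cullum [10]. Our planar example uses the same phenomenon, with an invariant that covers arbitrary steps. The bound $\Omega(1/\varepsilon)$ on linear minimizations [11, 12] rests on the sparsity of iterates in a simplex, an idea that we also use. Recent lower bounds treat strongly convex sets [13, 14], online learning [15] and stochastic non-convex problems [16]. Hu et al. [17] study the bias–variance trade-off for abstract gradient oracles. None of these results concerns a table of stale finite differences, and we know of no published lower bound for FW via JAGUAR.

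## 3 Main results

### 3.1 Frank–Wolfe via JAGUAR

We consider
$$f^*=\min_{x\in Q}f(x),\qquad f(x)=\mathbb E_\xi[f(x,\xi)],$$
with an oracle that returns $f_\delta(x,\xi)=f(x,\xi)+\delta(x,\xi)$. A *sample* of coordinate $i$ at $x$ is
$$G_i(x)=\frac{f_\delta(x+\tau e_i,\xi^+)-f_\delta(x-\tau e_i,\xi^-)}{2\tau}.$$
In two point feedback (tpf), $\xi^+=\xi^-$. In one point feedback (opf), they are independent. Different samples use independent randomness.

We use the assumptions of [1] and normalize the initial gap. Since queries can leave $Q$, we impose the conditions on the functions on all of $\mathbb R^d$.

**Assumption 1 (Domain).** $Q$ is compact and convex with diameter at most $D$, and the starting point $x^0\in Q$ satisfies $f(x^0)-f^*\le LD^2$.

**Assumption 2 (Smoothness and convexity).** $f$ is convex, and $f(\cdot,\xi)$ is $L(\xi)$-smooth with $\mathbb E L(\xi)^2\le L^2$.

**Assumption 3 (Oracle noise).** $\mathbb E\,\delta(x,\xi)^2\le\Delta^2$.

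**Assumption 4 (Variance).** In tpf, $\mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\sigma_\nabla^2$. In opf, $\mathbb E|f(x,\xi)-f(x)|^2\le\sigma_f^2$.

**Algorithm 1 (FW via JAGUAR).** Fix $\beta\in[1,d]$ and set $h^0=g^0=(G_i(x^0))_{i=1}^d$. For $k=0,\dots,N-1$:

1. Draw $i_k$ uniformly from $\{1,\dots,d\}$. Replace entry $i_k$ of $h^k$ by $G_{i_k}(x^k)$ to obtain $h^{k+1}$.
2. Set $\rho^k=h^k+\beta(h^{k+1}-h^k)$ and $g^{k+1}=(1-\eta_k)g^k+\eta_k\rho^k$.
3. Take $s^k\in\arg\min_{s\in Q}\langle g^{k+1},s\rangle$ and set $x^{k+1}=x^k+\gamma_k(s^k-x^k)$.

The output is $x^N$.

The non-stochastic method of [1] has $\beta=1$ and $\eta_k\equiv1$. The stochastic method analysed in [1, 2] has $\beta=d$, which is the SEGA correction. Taking $\beta=1$ switches this correction off.

Throughout, $\kappa=LD^2/\varepsilon$, and $c,C>0$ are absolute constants. All hard instances have $\delta\equiv0$.

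### 3.2 Lower bound. Non-stochastic case

**Theorem 1 (Arbitrary steps).** *Let $d\ge2$, $\kappa\ge C$, $\beta=1$ and $\eta_k\equiv1$. Suppose that on a polytope $s^k$ is a vertex determined by $g^{k+1}$. There is a noise-free quadratic instance satisfying Assumptions 1–4 on which $\mathbb E f(x^N)-f^*\le\varepsilon$ requires*
$$N\ge c\,d\kappa .$$
*This holds for every $\tau>0$ and all steps $\gamma_k\in[0,1]$, even steps chosen with knowledge of $f$ and of all future indices.*

The proof is in Appendix B. The bound matches [1, Corollary 1]. FW that recomputes all $d$ differences at every iteration also uses $\mathcal O(d\kappa)$ values, so the table saves at most a constant factor in the worst case.

### 3.3 Lower bound. Stochastic case

A *tuning* consists of $N\ge1$, $\beta\in[1,d]$, $\tau>0$, arbitrary steps $\gamma_k\in[0,1]$, and weights $1\ge\eta_0\ge\dots\ge\eta_{N-1}>0$. It may depend on $d$, $\varepsilon$ and the constants in the assumptions, but not on the run. It is *$\varepsilon$-accurate* if $\mathbb Ef(x^N)-f^*\le\varepsilon$ on every instance satisfying Assumptions 1–4. From now on, ties in Line 3 may be broken by any rule that does not use future randomness.

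We first state two lemmas in the units $L=1$, $D=4$. The first forces $\tau$ to be small.

**Lemma 1 (Cost of smoothing).** *Let $d\ge3$. For every tuning there is a noise-free instance with $f(x^N)-f^*=\min\{1,\sqrt d\,\tau/20\}$.*

**Lemma 2 (Cost of noise).** *Let $d\ge3$ and $c_0=10^{-8}$. Fix a tuning, and put $v^2=\sigma_\nabla^2/d$ in tpf and $v^2=\sigma_f^2/(2\tau^2)$ in opf. If*
$$0<\mu\le c_0\min\{1,\sqrt d\,v\},\qquad N\le c_0\min\{d,1/\mu\}\,\frac{d^2v^2}{\mu^2},$$
*then there is an instance with $\mathbb Ef(x^N)-f^*\ge c_0\mu$.*

To combine them, define
$$\Lambda=\frac{\sigma_\nabla^2D^2}{\varepsilon^2}\ \text{ in tpf},\qquad \Lambda=\frac{d^2\sigma_f^2L^2D^4}{\varepsilon^4}\ \text{ in opf}.$$

**Theorem 2 (Lower bound for every tuning).** *Let $d\ge3$, $\kappa\ge C$ and $\Lambda\ge C$. Every $\varepsilon$-accurate tuning satisfies*
$$N\ge c\,d\,\Lambda\min\{d,\kappa\}.$$

Both lemmas and the theorem are proved in Appendix C. The opf instances have zero gradient variance, so an additional bound on $\sigma_\nabla$ would not help.

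### 3.4 Matching step tuning

**Theorem 3 (Upper bound).** *Under Assumptions 1–4, let $K\ge2$ and take*
$$\gamma_k=\frac4{k+8d},\qquad \eta_k=\min\{1/d,\;K\gamma_k\}.$$
*Put $\omega=\sqrt d\,(L\tau/2+\Delta/\tau)$. Let $V=(\omega+\sigma_\nabla)^2$ in tpf and $V=(\omega+\sqrt d\,\sigma_f/\tau)^2$ in opf. Then, for every $\beta\in[1,d]$,*
$$\mathbb Ef(x^N)-f^*=\mathcal O\left(\frac{dLD^2}{N}+\frac{LD^2}{K}+D\sqrt{\frac{KdV}{N}}+\omega D\right).$$

**Corollary 1 (Exact order).** *Let $d\ge\kappa\ge C$, $\Lambda\ge C$ and $\Delta\le c\varepsilon^2/(dLD^2)$. For each $\beta\in[1,d]$, the least $N$ of an $\varepsilon$-accurate tuning is*
$$\Theta\left(\frac{d\sigma_\nabla^2LD^4}{\varepsilon^3}\right)\ \text{ in tpf},\qquad \Theta\left(\frac{d^3\sigma_f^2L^3D^6}{\varepsilon^5}\right)\ \text{ in opf}.$$

Both statements are proved in Appendix D. The admissible level of $\Delta$ has the same order as in [1].

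## 4 Conclusion

The non-stochastic guarantee of [1] is sharp. In high dimension and within our class of tunings, the stochastic guarantees improve to $d/\varepsilon^3$ and $d^3/\varepsilon^5$, and no further.

For $d<\kappa$ our stochastic bounds differ by a factor $\kappa/d$. Theorem 2 does not cover non-monotone momentum, varying smoothing, adaptive parameters or averaged outputs. Its proof uses rare large errors, which the variance assumptions allow. We do not claim the same bound for Gaussian noise alone.

## References

[1] A. Bogdanov, A. Beznosikov. New aspects of black box conditional gradient: variance reduction and one point feedback. Preprint.

[2] A. Veprikov, A. Bogdanov, V. Minashkin, A. Beznosikov. Extended version of [1], same title. arXiv:2409.10442.

[3] A. Mokhtari, H. Hassani, A. Karbasi. Stochastic conditional gradient methods: from convex minimization to submodular maximization. *JMLR*, 2020.

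[4] F. Hanzely, K. Mishchenko, P. Richtárik. SEGA: variance reduction via gradient sketching. *NeurIPS*, 2018.

[5] A. K. Sahu, M. Zaheer, S. Kar. Towards gradient free and projection free stochastic optimization. *AISTATS*, 2019.

[6] K. Balasubramanian, S. Ghadimi. Zeroth-order nonconvex stochastic optimization: handling constraints, high dimensionality, and saddle points. *Found. Comput. Math.*, 2022.

[7] M. Zhang, Z. Shen, A. Mokhtari, H. Hassani, A. Karbasi. One sample stochastic Frank–Wolfe. arXiv:1910.04322.

[8] Z. Akhtar, K. Rajawat. Zeroth and first order stochastic Frank–Wolfe algorithms for constrained optimization. *IEEE Trans. Signal Process.*, 2022.

[9] A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. arXiv:1501.07242.

[10] M. Canon, C. Cullum. A tight upper bound on the rate of convergence of Frank–Wolfe algorithm. *SIAM J. Control*, 1968.

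[11] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

[12] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.

[13] J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato, S. Pokutta. Lower bounds for Frank–Wolfe on strongly convex sets. arXiv:2602.04378.

[14] B. Grimmer, N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608.

[15] J. Weibel, P. Gaillard, W. Koolen, A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845.

[16] G. Buzaglo, G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787.

[17] X. Hu, Prashanth L. A., A. György, C. Szepesvári. (Bandit) convex optimization with biased noisy gradient oracles. *AISTATS*, 2016.

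# Appendix

## A Auxiliary lemmas and facts

### A.1 Scaling

Rescaling the variable and the objective maps runs of Algorithm 1 to runs, and it preserves $\kappa$ and $\Lambda$. In Appendices B and C we therefore take $L=1$ and $D=4$.

### A.2 Weights of the output

In Appendix C we continue the run with $\gamma_k=0$ and $\eta_k=\eta_{N-1}$ for $k\ge N$. Put
$$U_k=\prod_{i\ge k}(1-\gamma_i),\qquad u_k=\gamma_kU_{k+1}=U_{k+1}-U_k .$$
Then $U_k$ is non-decreasing and equals $1$ for $N\le k\le\infty$. By induction,
$$U_kx^k=U_0x^0+\sum_{i<k}u_is^i. \tag{1}$$

### A.3 Recursion lemma

**Lemma 3.** *Let $t_k=k+8d$ and $4/t_k\le\alpha_k\le1$. Let $R_k\ge0$, with $t_k^2R_k$ non-decreasing. If $r_0\le2R_0$ and $r_{k+1}\le(1-\alpha_k)r_k+\alpha_kR_k$, then $r_k\le2R_k$ for all $k$.*

*Proof.* Inductively, $r_{k+1}\le2R_k(1-2/t_k)\le2R_k\,t_k^2/t_{k+1}^2\le2R_{k+1}$. ∎

## B Proof of the lower bound. Non-stochastic case

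*Proof of Theorem 1.* Let $\mu=20\varepsilon$, which is at most $1/40$ for large $C$. Take
$$Q=\operatorname{conv}\{\pm e_1,\ \pm2e_1+e_2\},\qquad f(x)=\tfrac12x_1^2+\mu x_2,\qquad x^0=e_1 .$$
Then $f^*=0$. Central differences are exact, and only the first partial derivative varies.

Start a *phase* at step $0$ and at each later step with $i_k=1$. During a phase, the linear oracle receives the gradient at the first point of that phase and returns the same vertex each time. A whole phase is thus one exact FW step, of some size $\gamma\in[0,1]$. The number $M$ of phases satisfies $\mathbb EM\le1+N/d$.

Suppose that a phase moves $x$ to $x'$, and that for some $P\in[0,3]$,
$$2+|x_1|\ge P(1-x_2). \tag{2}$$
We claim that $x'$ satisfies (2) with $(1-\mu)P$ in place of $P$.

A vertex with second coordinate $1$ is returned only if $|x_1|\ge\mu$. By symmetry let $x_1>0$, so that the vertex is $-2e_1+e_2$. The affine function $2+x_1-P(1-x_2)$ is non-negative at $x$ and zero at this vertex. Hence (2) holds at $x'$.

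A vertex $\pm e_1$ is returned only if $|x_1|\le\mu$. Then $2-|x_1|\ge(1-\mu)(2+|x_1|)$, and
$$2+|x_1'|\ge(1-\gamma)(2-|x_1|)+3\gamma\ge(1-\mu)P\big[(1-\gamma)(1-x_2)+\gamma\big]=(1-\mu)P(1-x_2').$$
This proves the claim.

At $x^0$, inequality (2) holds with $P=3$. If $N\le d/(40\mu)$, Markov's inequality gives $M\mu\le1/10$ with probability at least $1/2$. On this event $x^N$ satisfies (2) with $P=2.7$. So $|x_1^N|\ge0.4$ or $x_2^N\ge1/9$, and in both cases $f(x^N)\ge\mu/9$. Therefore $\mathbb Ef(x^N)\ge\mu/18>\varepsilon$. ∎

## C Proof of the lower bound. Stochastic case

### C.1 Proof of Lemma 1

Let $e=(1,\dots,1)/\sqrt d$, let $\Pi$ be the orthogonal projection onto $e^\perp$, and let $\alpha=\min\{1,\sqrt d\,\tau/20\}$. Take
$$Q=\{te:0\le t\le1\},\qquad f(x)=\tfrac12\|(\Pi x)_+\|^2-\alpha\langle e,x\rangle,\qquad x^0=0,$$
with the positive part taken coordinatewise. The function is convex and $1$-smooth, and $f(0)-f^*=\alpha$. For every $i$,
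$$G_i(0)=\frac\tau4\cdot\frac{(d-1)(d-2)}{d^2}-\frac{\alpha}{\sqrt d}\ge\frac\tau{18}-\frac\tau{20}>0 .$$
By induction, $g^k=h^k=h^0$ and $s^k=x^k=0$ for all $k$. ∎

### C.2 Proof of Lemma 2: noise and time scales

Put $B=dv^2/\mu$ and $p=\mu^2/(d^2v^2)$. Then
$$pB^2=v^2,\qquad pdB=\mu,\qquad pd\le c_0^2,\qquad pN\le c_0\min\{d,1/\mu\}. \tag{3}$$

In tpf we use $f(x,\xi)=f(x)+\langle\xi,x\rangle$, where $\xi$ has i.i.d. centred coordinates of variance $v^2$. In opf we use $f(x,\xi)=f(x)+\xi$, where $\xi$ is a centred scalar of variance $\sigma_f^2$. Assumption 4 holds in both cases. Each sample equals the central difference of $f$ plus an error $\zeta$. These errors are i.i.d. and independent of the indices.

We need two laws for $\zeta$.

- **Gaussian noise.** Taking $\xi$ Gaussian gives $\zeta\sim\mathcal N(0,v^2)$.
- **Spike noise.** In tpf, each coordinate of $\xi$ equals $\pm B$ with probability $p/2$ each, and $0$ otherwise. In opf, $\xi=\pm2\tau B$ with probability $p/4$ each, and $0$ otherwise. In both cases
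$$\mathbb P(\zeta\ne0)\le p,\qquad \mathbb P(\zeta=-B)\ge p/4 .$$

Let $w_\ell=2^\ell d\lceil B\rceil$ for $\ell\ge0$. By (3), $pw_0\le1/20$. Let $W=w_{\ell^*}$ be the largest of these numbers with $pW\le1/20$. Then $W\ge d$ and $pW>1/40$.

Let $T$ be the first index with $\eta_T\le1/(10W)$, or $T=\infty$ if there is none. We distinguish whether the output puts most of its weight before or after time $T+2W$.

### C.3 Proof of Lemma 2 when $U_{T+2W}\ge1/2$

In this case the relevant estimates average too few samples. Use Gaussian noise and
$$Q=[0,d^{-1/2}]^d,\qquad f(x)=\frac{\mu}{16\sqrt d}\sum_jx_j,\qquad x^0=d^{-1/2}(1,\dots,1).$$

Fix a coordinate $j$ and a time $t<T+2W$. Conditionally on the indices,
$$g_j^{t+1}=\frac{\mu}{16\sqrt d}+\sum_r\pi_r\zeta_r .$$
Here $r$ runs over the samples of coordinate $j$ up to step $t$, including the initial one. The coefficients $\pi_r$ depend only on the indices and the tuning, and they sum to $1$.

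We claim that, with probability at least $1/2$, some set of at most $40W/d$ samples has coefficient sum at least $1/11$.

If $t<4W$, take all samples. Their expected number is at most $5W/d$, so Markov's inequality proves the claim.

If $t\ge4W$, take the samples from steps in $[t-4W,t]$. Their number exceeds $40W/d$ with probability at most $1/8$. With probability at least $1-1/e$, the first of them occurs at a step $k_1<t-3W$. To compute their coefficient sum, set their errors to $1$ and all earlier errors to $0$. The error in $\rho^k_j$ is then $0$ before $k_1$, equals $\beta\ge1$ at $k_1$, and is $1$ afterwards. Since $\eta_k>1/(10W)$ for $k\le t-2W$, the sum is at least
$$1-\prod_{k=k_1}^t(1-\eta_k)\ge1-e^{-1/10}\ge1/11 .$$
As $1-1/e-1/8>1/2$, the claim follows.

On this event, Cauchy–Schwarz bounds the conditional variance of $g_j^{t+1}$ from below by
$$\frac{v^2d}{4840W}\ge\frac{v^2dp}{242}\ge\Big(\frac{\mu}{16\sqrt d}\Big)^2 .$$
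Thus $\mathbb P(g_j^{t+1}<0)\ge\frac12\mathbb P(\mathcal N(0,1)<-1)\ge1/13$. When $g_j^{t+1}<0$ we have $s_j^t=d^{-1/2}$, so $\mathbb Ef(s^t)\ge\mu/208$. Also $f(x^0)=\mu/16$ and $f^*=0$. By (1),
$$\mathbb Ef(x^N)\ge U_{T+2W}\,\mu/208\ge c_0\mu .$$

### C.4 Proof of Lemma 2 when $U_{T+2W}<1/2$

**Step 1. The instance and a potential.** Put $\theta_\ell=dB/(80w_\ell)$. Then
$$\mu\le\frac{\min\{B,1\}}{160}\le\theta_0\le\frac{\min\{B,1\}}{80}.$$
Let $\varphi$ be the Huber function with $\varphi(0)=0$ and $\varphi'(z)=\max\{-\theta_0,\min\{z,\theta_0\}\}$. Use spike noise and
$$Q=\operatorname{conv}\{0,e_1,\dots,e_d\},\qquad f(x)=\sum_j\big(\varphi(x_j)+mx_j\big),\qquad m=\frac{\eta_{N-1}B}{20},\qquad x^0=0 .$$
Then $f^*=0$. Since $\varphi'$ is odd, non-decreasing and $1$-Lipschitz,
$$0\le\frac{\varphi(z+\tau)-\varphi(z-\tau)}{2\tau}\le\min\{z,\theta_0\}\qquad(z\ge0). \tag{4}$$

Call a sample with $\zeta\ne0$ a *spike*. Call a coordinate *fresh at $k$* if none of its samples before step $k$, including the initial one, is a spike. By induction, a fresh coordinate has $x_j^k=0$ and $h_j^k=g_j^k=m>0$. So the expected size of the support of $x^N$ is at most $p(N+d)$.

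Let $y^k=U_kx^k=\sum_{i<k}u_is^i$, and define
$$\Psi_k=\sum_j\big(\varphi(y_j^k)+\mu y_j^k\big).$$
Each $y_j^k$ is non-decreasing in $k$, hence so is $\Psi_k$. Both are constant for $k\ge N$, where $y^k=x^N$. Since $\mu\le\theta_0$, we have $\mu z\le\varphi(z)+\mu^2/2$. Applying this on the support of $x^N$ and using (3),
$$\mathbb E\Psi_N\le2\,\mathbb Ef(x^N)+\tfrac12\mu^2p(N+d)\le2\,\mathbb Ef(x^N)+c_0\mu . \tag{5}$$
It remains to prove that $\mathbb E\Psi_N\ge3c_0\mu$.

**Step 2. Disjoint time windows.** We handle arbitrary steps by a Vitali-type selection. Let $k_0$ be the last index with $U_{k_0}<1/2$. Then $k_0\ge T+2W$ and $\sum_{k\ge k_0}u_k>1/2$. Moreover, $x^k\le2y^k$ coordinatewise for $k>k_0$.

A *block* of level $\ell\in\{0,\dots,\ell^*\}$ is an integer interval
$$I=[k_0+rw_\ell,\ k_0+(r+1)w_\ell),\qquad r=0,1,\dots$$
Its *window* $\hat I$ consists of $I$ and the preceding $2w_\ell$ steps. All windows lie in $[T,\infty)$.

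Write $u(I)=\sum_{k\in I}u_k$. A block is *heavy* if $u(I)\ge\theta_\ell/2$, and *light* otherwise. The *weight* of a heavy block is
$$Y(I)=u(I)\ \text{ if }\ell=0,\qquad Y(I)=\theta_\ell/2\ \text{ if }\ell\ge1 .$$
A heavy block is *admissible* if $\ell=0$ or $r\ge3$. In the latter case $\hat I\subset(k_0,\infty)$.

Each step $k\ge k_0$ lies in a light block of level $\ell^*$, in a heavy block of level $0$, or in a light half of a heavy block of positive level. The light blocks of level $\ell^*$ have total $u$-mass at most
$$(N/W+1)\,\theta_{\ell^*}/2\le10Np\mu+1/160\le10c_0+1/160 .$$
The light halves of a heavy block $I$ have mass at most $4Y(I)$. The heavy blocks that are not admissible have total weight at most $3\sum_{\ell\ge1}\theta_\ell/2\le3/160$. So the admissible blocks have total weight at least
$$\tfrac14\big(\tfrac12-10c_0-\tfrac1{160}\big)-\tfrac3{160}\ge\tfrac1{10}.$$

Go through the admissible blocks in order of non-increasing weight. Along this order the level does not decrease. Select a block if its window misses all previously selected windows.

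A window meets at most six windows of any given equal or higher level. Hence a selected block $I$ accounts for weight at most $6Y(I)$ on its own level, itself included, and at most $6Y(I)$ on all higher levels together. We obtain a deterministic family $\mathcal I$ of admissible blocks with disjoint windows and
$$\sum_{I\in\mathcal I}Y(I)\ge1/120 . \tag{6}$$

**Step 3. The estimator inside a window.** For $k\ge T$ define
$$A_k=\prod_{i=T}^{k-1}(1-\eta_i)^{-1},\qquad a_k=\eta_kA_{k+1},\qquad b_k=\beta a_k-(\beta-1)a_{k+1}.$$
Since $\eta_k$ is non-increasing, $a_{k+1}\le a_k/(1-\frac1{10W})$. Together with $\beta\le d\le W$, this gives
$$b_i\ge a_i/2,\qquad a_{i'}\le2a_i\qquad(T\le i\le i'\le i+3W). \tag{7}$$

Put $H_j^k=h_j^k-m$ and $Z_j^k=A_k(g_j^k-m)$. Line 2 of the algorithm becomes
$$Z^{k+1}-Z^k=a_k\big(\beta H^{k+1}-(\beta-1)H^k\big).$$
Summation by parts gives
$$Z^{t+1}=Z^k-(\beta-1)a_kH^k+\sum_{i=k}^tb_iH^{i+1}+(\beta-1)a_{t+1}H^{t+1}. \tag{8}$$

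Fix an admissible block $I$ of level $\ell$. Write $w=w_\ell$, $Y=Y(I)$ and $\hat I=[k_-,k_+)$. Let $k\in[k_-,k_-+w)$ and $t\in I$, so that $t>k+d$. Define
$$S_k=\sum_{i=k}^{k+d-1}b_i=\sum_{i=k}^{k+d-1}a_i+(\beta-1)(a_k-a_{k+d}).$$
By (7), $a_i\le4S_k/d$ for $k+d\le i<k_+$. Therefore
$$(\beta-1)a_k\le5S_k, \tag{9}$$
and the later coefficients in (8) satisfy
$$\sum_{i=k+d}^tb_i+(\beta-1)a_{t+1}=\sum_{i=k+d}^ta_i+(\beta-1)a_{k+d}\le\frac{12wS_k}{d}=\frac{0.15\,BS_k}{\theta_\ell}. \tag{10}$$
Also $S_k/A_{t+1}\ge d\eta_t/4\ge\eta_{N-1}/4$. By the choice of $m$,
$$Z_j^{t+1}\le-BS_k/3\ \Longrightarrow\ g_j^{t+1}<0\ \Longrightarrow\ \|s^t\|_1=1. \tag{11}$$
In that situation $s^t$ is supported on the coordinates where $Z^{t+1}$ is smallest.

**Step 4. Each window increases the potential.** We prove that
$$\mathbb E[\Psi_{k_+}-\Psi_{k_-}]\ge10^{-5}\mu Y. \tag{12}$$
Either an old spike is likely to be still attracting the method, or a new spike has room to do so. To make this precise, call a coordinate $j$

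- *small at $k$* if $\ell=0$ or $y_j^k<Y/2$;
- *pending at $k$* if it is small at $k$ and $Z_j^k\le-BS_k/2$;
- *quiet* if $\ell=0$ or $y_j^{k_+}\le Y$.

By (4), a sample that is not a spike produces an entry of $H$ in $[0,\theta_0]$. If it is taken in $\hat I$ on a quiet coordinate, the entry lies in $[0,\theta_\ell]$. For $\ell\ge1$ this follows from $x_j^i\le2y_j^i\le\theta_\ell$ for $i\in\hat I$.

Let $\mathcal P_k$ be the event that some coordinate is pending at $k$. Let $\mathcal C_k$ be the event that no sample stored in $h^k$ is a spike. Both are determined before step $k$, and $\mathbb P(\mathcal C_k)\ge1-pd$.

*Case 1: $\mathbb P(\mathcal P_k)\ge1/2$ for some $k\in[k_-,k_-+w)$.*

The event $\mathcal P_k\cap\mathcal C_k$ has probability at least $0.4$. On it, let $j$ be the first pending coordinate. Given the past, with probability at least $(1-1/e)(1-3pW)\ge1/2$, coordinate $j$ is sampled in $[k,k+d)$ and there is no spike in $[k,k_+)$. Suppose that all of this happens.

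If $j$ is not quiet, then $y_j$ grows by at least $Y/2$ within the window. If $j$ is quiet, then (8) and (10) give, for every $t\in I$,
$$Z_j^{t+1}\le-BS_k/2+\theta_0S_k+0.15\,BS_k\le-BS_k/3 .$$
By (11), $\|y\|_1$ then grows by at least $u(I)\ge Y$.

In either situation $\Psi$ grows by at least $\mu Y/2$. Its expected growth is therefore at least $\mu Y/10$.

*Case 2: $\mathbb P(\mathcal P_k)<1/2$ for all $k\in[k_-,k_-+w)$.*

Fix such a $k$. Since $I$ is heavy and $k$ precedes it, $k<N$. The expected number of coordinates that are not fresh at $k$ is thus at most $p(N+d)\le2c_0d$. So with probability at least $0.4$, the event $\mathcal P_k$ fails, $\mathcal C_k$ holds, and at least $d/2$ coordinates are fresh at $k$.

Let $\mathcal E_k$ be the event that, in addition:

- $j=i_k$ is fresh at $k$, and the error at step $k$ is $-B$;
- $j$ is not sampled at steps $k+1,\dots,k+d-1$;
- there is no spike in $(k,k_+)$.

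Then
$$\mathbb P(\mathcal E_k)\ge0.4\cdot\frac12\cdot\frac p4\cdot\Big(1-\frac1d\Big)^{d-1}(1-3pW)\ge\frac p{65}.$$
The events $\mathcal E_k$ are disjoint, because on $\mathcal E_k$ the last spike of the window occurs at step $k$.

We claim that on $\mathcal E_k$ the potential grows by at least $\theta_\ell Y/16$. Note that $y_j^k=Z_j^k=H_j^k=0$. If $j$ is not quiet, then $\ell\ge1$ and the growth is at least $\varphi(Y)=\theta_\ell Y/4$.

Now let $j$ be quiet. We have $H_j^{i+1}=-B$ for $k\le i<k+d$, and $H_j^{i+1}\le\theta_\ell$ for $k+d\le i<k_+$. By (8) and (10), for every $t\in I$,
$$Z_j^{t+1}\le-0.85\,BS_k .$$
Any other coordinate $j'$ that is small at $k$ is not pending, and its entries of $H$ stay in $[0,\theta_0]$ from time $k$ to time $k_+$. By (8) and (9),
$$Z_{j'}^{t+1}>-BS_k/2-5\theta_0S_k>-0.6\,BS_k .$$
By (11), all the mass $u(I)\ge Y$ added to $y$ during $I$ goes to $j$ or to coordinates that are not small at $k$.

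- If $\ell=0$, all of it goes to $j$. The growth is at least $\varphi(Y)\ge\theta_0Y/4$, since $Y\ge\theta_0/2$.
- If $\ell\ge1$, then either $j$ receives at least $Y/2$, or coordinates with $\varphi'(y_{j'}^k)\ge Y/2$ receive at least $Y/2$ in total. The growth is at least $Y^2/8=\theta_\ell Y/16$.

This proves the claim. Summing over the $w$ disjoint events,
$$\mathbb E[\Psi_{k_+}-\Psi_{k_-}]\ge w\cdot\frac p{65}\cdot\frac{\theta_\ell Y}{16}=\frac{pdB\,Y}{83200}\ge10^{-5}\mu Y .$$
So (12) holds in both cases.

**Step 5. Summation.** The windows of $\mathcal I$ are disjoint and $\Psi$ is non-decreasing. By (6) and (12),
$$\mathbb E\Psi_N\ge10^{-5}\mu/120\ge3c_0\mu .$$
Now (5) gives $\mathbb Ef(x^N)\ge c_0\mu$, which completes the proof of Lemma 2. ∎

### C.5 Proof of Theorem 2

Fix an $\varepsilon$-accurate tuning. Since $\kappa\ge C$, we may assume $\varepsilon<1$.

In tpf, $dv^2/\varepsilon^2=\Lambda/16$. In opf, Lemma 1 forces $\tau\le20\varepsilon/\sqrt d$, so
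$$\frac{dv^2}{\varepsilon^2}\ge\frac{d^2\sigma_f^2}{800\,\varepsilon^4}=\frac{\Lambda}{204800}.$$

Take $\mu=2\varepsilon/c_0$. For large $C$, the conditions $\kappa,\Lambda\ge C$ imply $\mu\le c_0\min\{1,\sqrt d\,v\}$. Since $c_0\mu>\varepsilon$, Lemma 2 shows that
$$N>c_0\min\{d,1/\mu\}\cdot d\cdot\frac{dv^2}{\mu^2}\ge c\,d\,\Lambda\min\{d,\kappa\}.\qquad∎$$

## D Proof of the matching upper bound

*Proof of Theorem 3.* Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The central difference of an $L$-smooth function is within $L\tau/2$ of the partial derivative. Assumptions 2–4 and the triangle inequality therefore give
$$\sum_i\big(\mathbb EG_i(x)-\partial_if(x)\big)^2\le\omega^2,\qquad \sum_i\mathbb E\big(G_i(x)-\partial_if(x)\big)^2\le V .$$

Define
$$\lambda_k=d\gamma_kLD,\qquad R_k=\omega+\sqrt{d\eta_kV}+\lambda_k+LD/K .$$
The sequence $R_k$ is non-increasing, while $t_k\eta_k$ and $t_kR_k$ are non-decreasing. Also $\eta_0=1/d$, $\gamma_k\le\eta_k\le1/d$ and $0\le\eta_k-\eta_{k+1}\le\eta_k/t_k\le\eta_k^2$.

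**The table.** Let $E^k=h^k-\nabla f(x^k)$, $r_k=\mathbb E\|E^k\|^2$ and $q^k=\nabla f(x^{k+1})-\nabla f(x^k)$. Then $r_0\le V$ and $\|q^k\|\le LD\gamma_k$. Averaging over $i_k$ and using Young's inequality,
$$r_{k+1}\le\Big(1+\frac1{2d}\Big)\Big[\Big(1-\frac1d\Big)r_k+\frac Vd\Big]+(1+2d)L^2D^2\gamma_k^2\le\Big(1-\frac1{2d}\Big)r_k+\frac{3V+6\lambda_k^2}{2d}.$$
Lemma 3 gives $r_k\le6V+12\lambda_k^2$. In particular, $d\eta_k(\sqrt{r_k}+\sqrt{r_{k+1}})=\mathcal O(R_k)$.

**The momentum.** Conditioning on the past, write
$$h^k+d(h^{k+1}-h^k)=\nabla f(x^k)+\chi^k+M^k .$$
Here $\|\chi^k\|\le\omega$, and $M^k$ is a martingale difference with
$$\mathbb E\|M^k\|^2\le d^2\,\mathbb E\|h^{k+1}-h^k\|^2\le2d(V+r_k).$$

To cover every $\beta$, consider the corrected error
$$z^k=g^k-\nabla f(x^k)+(d-\beta)\eta_kE^k .$$
Substituting $h^{k+1}-h^k=E^{k+1}-E^k+q^k$ into Line 2 gives
$$z^{k+1}=(1-\eta_k)z^k+\eta_kM^k+\eta_kJ^k,$$
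where
$$J^k=\chi^k+(d-\beta)\Big(\eta_kE^k-\frac{\eta_k-\eta_{k+1}}{\eta_k}E^{k+1}\Big)-\frac{1+(d-\beta)\eta_k}{\eta_k}\,q^k .$$
Since $\gamma_k/\eta_k=\max\{d\gamma_k,1/K\}$, the bounds above yield
$$\|J^k\|_{L^2}=\mathcal O(R_k),\qquad \eta_k\mathbb E\|M^k\|^2=\mathcal O(R_k^2),\qquad \|z^0\|_{L^2}\le2\sqrt V\le2R_0 .$$

Split $z^k=\tilde z^k+\bar z^k$, where $\tilde z^0=0$ and $\tilde z^{k+1}=(1-\eta_k)\tilde z^k+\eta_kM^k$. Martingale orthogonality and the triangle inequality give, respectively,
$$\mathbb E\|\tilde z^{k+1}\|^2\le(1-\eta_k)\mathbb E\|\tilde z^k\|^2+\eta_k\mathcal O(R_k^2),\qquad \|\bar z^{k+1}\|_{L^2}\le(1-\eta_k)\|\bar z^k\|_{L^2}+\eta_k\mathcal O(R_k).$$
Applying Lemma 3 to both, we get $\|z^k\|_{L^2}=\mathcal O(R_k)$. Hence $\|g^{k+1}-\nabla f(x^k)\|_{L^2}=\mathcal O(R_k)$.

**The objective.** Let $F_k=\mathbb Ef(x^k)-f^*$. The standard inequality for an inexact FW step [3, Lemma 2] reads
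$$F_{k+1}\le(1-\gamma_k)F_k+\gamma_kD\,\mathbb E\|g^{k+1}-\nabla f(x^k)\|+\tfrac12LD^2\gamma_k^2 .$$
The last two terms together are $\gamma_k\mathcal O(DR_k)$, and $F_0\le LD^2\le2DR_0$. Lemma 3 gives $F_N=\mathcal O(DR_N)$, which is the stated bound. ∎

*Proof of Corollary 1.* In Theorem 3 take $K=C_1\kappa$ and $\tau=\varepsilon/(C_1\sqrt d\,LD)$, with a large absolute constant $C_1$. For small enough $c$ we have $\Delta\le L\tau^2$. Then $\omega D\le3\varepsilon/(2C_1)$ and $VD^2/\varepsilon^2=\mathcal O(1+\Lambda)$. So $N=\mathcal O(d\kappa(1+\Lambda))$ iterations suffice, in every dimension. For $d\ge\kappa$ and $\Lambda\ge C$, this matches Theorem 2. Substituting the two values of $\Lambda$ gives the stated orders. ∎
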